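# No Fixed Triple of Exponents Determines All Simple External Contextual Languages with One Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple external contextual grammar with one context generates one string for each exponent $k$, the number of times its context is applied. Case, Yoshinaka and Zeugmann asked whether the strings for $k=0$, $k=1$ and any one further exponent determine the language. We show that they do not, from dimension two on. When the dimension is unrestricted, no other fixed triple of exponents helps: every set with at most three positive elements is exactly the set on which two such grammars agree. The main step is to construct, for any two positive exponents $k$, noncommuting strings with $x_0^k=x_1^k\cdots x_m^k$. We also lower the known cubic bound on the length required of the third string to a quadratic bound, which is optimal up to a constant factor from dimension two on, and we derive lower bounds for stochastic finite learning under geometric distributions.

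## 1 Introduction

A learner that identifies a language in the limit from text [4] is never required to announce that it has finished. A *stochastic finite* (SF) learner [10, 11] receives randomly drawn positive examples, and it must halt with a grammar that is exactly correct with high probability. To design such a learner, one needs to know which finite samples determine the target.

Case, Yoshinaka and Zeugmann [2] have brought SF learning to mildly context-sensitive languages. One of their targets is the class of *simple external contextual languages* with one context. Such a language consists of strings $w_0,w_1,w_2,\dots$, where $w_k$ results from raising some fixed factors to the $k$th power. Their learner relies on a theorem of Becerra-Bonache *et al.* [1], by which $w_0$, $w_1$ and one string longer than $(|w_1|+2)^3$ determine the language. Since so long a string is rarely drawn, they asked whether any $w_n$ with $n\ge2$ could replace it. This would make their learner efficient.

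The question belongs to the study of word equations of the form
$$y_0u_1^ky_1\cdots u_m^ky_m=z_0v_1^kz_1\cdots v_n^kz_n. \tag{1}$$
Kortelainen [8] proved that (1) holds for all $k$ if it holds for $m+n+3$ consecutive values, and Saarela [12] improved this to any $m+n$ values. Three values are known to suffice in special cases. Holub and Kortelainen [7] gave such results for consecutive values, and Saarela [13, 14] proved that any three positive values suffice when $n=1$, which settled a prize problem of Holub. In the other direction, Holub found noncommuting strings that satisfy $x_0^k=x_1^k\cdots x_m^k$ for $k\in\{1,t\}$, where $t$ is arbitrary [6], and for $k\in\{2,3\}$ [5]. We know of no published instance of (1) that holds for three positive values without holding for all values.

In this paper we show that such an instance exists for *every* three positive values, and that it can be made to hold for $k=0$ as well. Section 3 proves this by extending Holub's examples to every pair of positive exponents and then adding an arbitrary third exponent. The dimension of the resulting grammars depends on the exponents, but dimension two suffices for the sets $\{0,1,n\}$ and dimension three for $\{0,1,2,n\}$. Section 4 returns to learning. From dimension two on, the right threshold for the length of the third string is quadratic, and under geometric distributions the learner of [2] needs exponentially many examples whichever valid threshold it uses.

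## 2 Preliminaries

Let $\mathbb N=\{0,1,2,\dots\}$. We fix a finite alphabet $\Sigma$ with at least two letters $a$ and $b$. We write $\lambda$ for the empty string, $|u|$ for the length of $u$, and $|u|_b$ for the number of occurrences of $b$ in $u$.

A nonempty string is *primitive* if it is not a power of a shorter string. We use the following standard facts [9]. Every nonempty string is a power of a unique primitive string, its *root*. Two nonempty strings commute if and only if their roots are equal. Cyclic shifts of primitive strings are primitive. Finally, by the theorem of Fine and Wilf [3], primitive strings $u$ and $v$ are equal if a power of $u$ and a power of $v$ have a common prefix of length $|u|+|v|-1$.

**Definition 1.** A *simple external contextual grammar of dimension $q$ with one context*, or $(q,1)$-SECG, is a pair $G$ consisting of a *base* $\langle v_1,\dots,v_q\rangle$ and a *context* $\langle u_1\Box u_1',\dots,u_q\Box u_q'\rangle$, where $u_i,v_i,u_i'\in\Sigma^*$. Its string of *exponent* $k\in\mathbb N$ is
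$$G(k)=u_1^kv_1(u_1')^k\cdots u_q^kv_q(u_q')^k ,$$
and $\mathrm L(G)=\{G(k)\mid k\in\mathbb N\}$ is called a $(q,1)$-SECL. The *agreement set* of two grammars is
$$\mathrm{Agr}(G,H)=\{k\in\mathbb N\mid G(k)=H(k)\}.$$

As in [2], we assume that the context contains a letter, so that $|G(k)|$ is a strictly increasing affine function of $k$. Hence $\mathrm L(G)=\mathrm L(H)$ if and only if $\mathrm{Agr}(G,H)=\mathbb N$. We measure the size of $G$ by $|G(1)|$. The dimension can always be raised by adding empty components.

A *loop expression* has the form $A(k)=y_0u_1^ky_1\cdots u_m^ky_m$, where the nonempty strings $u_i$ are its *loops*. A $(q,1)$-SECG gives a loop expression with at most $2q$ loops. Conversely, every expression with $m\ge1$ loops is given by an $(m+1,1)$-SECG.

**Definition 2.** Let $0<p<1$. A *geometric text* of $G$ is a sequence of independent examples, each equal to $G(k)$ with probability $p^k(1-p)$. An *SF learner* for the $(q,1)$-SECGs, with confidence parameter $\delta$, requests examples from such a text one at a time. For every target $G$ in the class, with probability at least $1-\delta$ it halts and outputs a grammar for $\mathrm L(G)$.

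## 3 Grammars with a prescribed agreement set

### 3.1 Adding one exponent

Let $x$ be a nonempty string, $A$ a loop expression and $n\in\mathbb N$. Consider
$$G(k)=x^kA(k)\,x^n\qquad\text{and}\qquad H(k)=x^nA(k)\,x^k. \tag{2}$$
The two strings coincide for $k=n$. For $k\ne n$, cancel $x^{\min(k,n)}$ at both ends. We see that $G(k)=H(k)$ if and only if $A(k)$ commutes with $x^{|k-n|}$, which has the same root as $x$. This proves the following lemma.

**Lemma 1.** *The grammars in (2) satisfy $\mathrm{Agr}(G,H)=\{n\}\cup\{k\mid A(k)\text{ commutes with }x\}$.*

In each of the next examples $x$ is primitive, so the strings that commute with $x$ are its powers.

*Example 1.* Let $x=ab$ and $A(k)=a^kb^k$. Then $A(k)$ is a power of $x$ exactly for $k\le1$. Both grammars have dimension two:
$$G=(\langle\lambda,x^n\rangle,\langle x\Box a,\ b\Box\rangle),\qquad H=(\langle x^n,\lambda\rangle,\langle\Box a,\ b\Box x\rangle).$$

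*Example 2.* Let $x=ababa$ and $A(k)=(ab)^ka^k(ba)^k$. The identity $A(k)=x^k$ for $k\le2$ is well known (cf. [6, 13]), and by itself it already refutes the case $n=2$ of the question in [2]. For $k\ge3$ the string $A(k)$ contains $aaa$, so it is not a power of $x$. Both grammars have dimension three:
$$G=(\langle\lambda,\lambda,x^n\rangle,\langle x\Box ab,\ a\Box ba,\ \Box\rangle),\qquad H=(\langle x^n,\lambda,\lambda\rangle,\langle\Box,\ ab\Box a,\ ba\Box x\rangle).$$

*Example 3.* Let $0\le 2s<t$ and put $\beta=t-2s-1$, $c=a^sb$ and $d=a^tb$. Let
$$x=c^{t+\beta}d,\qquad A(k)=c^{k+\beta}\,a^kb\,c^{k+\beta}d .$$
Then $A(s)=x$ and $A(t)=x^2$. A string ending in $b$ factors uniquely into blocks of the form $a^ib$. The string $x$ has just one block $d$, so it is primitive. For $k\notin\{s,t\}$, the string $A(k)$ has a block that occurs in no power of $x$. Again dimension three suffices:
$$G=(\langle c^\beta,bc^\beta,dx^n\rangle,\langle x\Box c,\ a\Box c,\ \Box\rangle),\qquad H=(\langle x^nc^\beta,bc^\beta,d\rangle,\langle\Box c,\ a\Box c,\ \Box x\rangle).$$

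Applying Lemma 1 to these examples gives our first theorem.

**Theorem 1.** *Let $n,s,t\in\mathbb N$ with $t>2s$. The set $\{0,1,n\}$ is the agreement set of two $(2,1)$-SECGs. Each of $\{0,1,2,n\}$ and $\{s,t,n\}$ is the agreement set of two $(3,1)$-SECGs.*

In particular, the four shortest strings need not determine a $(3,1)$-SECL.

### 3.2 Cycles of pumping steps

Theorem 1 does not cover triples such as $\{100,101,102\}$. To handle all triples, we shall construct an identity like that of Example 2 for two arbitrary positive exponents. The following result shows that one cannot ask for more.

**Proposition 1 (Saarela [13]).** *If $x_0^k=x_1^k\cdots x_m^k$ holds for three positive values of $k$, then $x_0,\dots,x_m$ commute pairwise.*

Fix integers $1\le s<t$ and put $\rho=t/s$. The *elementary pairs* are
$$(u^s,u^t)\ \text{ for } u\in\{a,b\}^+,\qquad (a,a),\qquad(\lambda,a).$$
We write $w\to w'$ if $(w,w')$ is a componentwise concatenation of elementary pairs. In this case $|w'|_b=\rho|w|_b$.

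A *chain of length $r$* is a sequence $w_0\to\dots\to w_r$, together with a decomposition of each step into elementary pairs. It is *proper* if some step uses $(\lambda,a)$. Chains of the same length can be concatenated componentwise. A *cycle* is a proper chain from $c^i$ to $c^j$, where $c$ is a string containing $b$ and $i\ge1$. Necessarily $j=\rho^ri$.

We first construct a cycle of some length. Section 3.3 shortens it to length one, and Section 3.4 turns a cycle of length one into the desired identity.

For the construction we temporarily allow nonnegative rational exponents on $b$, with $b^\alpha b^{\alpha'}=b^{\alpha+\alpha'}$. Only finitely many exponents will occur, and multiplying all of them by a common denominator gives a chain of ordinary strings. The *width* of a string is its total exponent of $b$. The *position* of an occurrence of $a$ is the width of the prefix before it.

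For $\alpha>0$ the pair $(b^\alpha,b^{\rho\alpha})$ is elementary, with $u=b^{\alpha/s}$. Thus a single step can multiply the width and all positions by $\rho$, and at the same time insert new occurrences of $a$ at any rational positions. We call such a step a *stretch*.

We want to go from a power of $ab$ to another power of $ab$. Stretches alone may move the existing occurrences of $a$ to nonintegral positions, so we include one step that corrects them. Choose an integer $e\ge1$ with $\rho^{e+1}\ge s(s+1)$, and put
$$r=e+2,\qquad i=s^r,\qquad \nu=s\rho^{-e}.$$
Then $(s+1)\nu\le\rho$. Let $w_0=(ab)^i$, in which $a$ occurs at the positions $0,\dots,i-1$.

The first step is a stretch to the string $w_1$ of width $\rho i$ in which $a$ occurs at the positions
$$\rho h+l\nu\qquad(0\le h<i,\ 0\le l<s).$$

For the second step, define
$$\varphi_h=\frac{\rho^rh-\lfloor\rho^rh\rfloor}{\rho^e(\rho-1)},\qquad u_h=b^{\varphi_h}\,a\,b^{\nu-\varphi_h}\qquad(0\le h<i).$$
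We have $\varphi_0=0$, and $0\le\varphi_h<\nu$ because $\rho-1\ge1/s$. Since $(s+1)\nu\le\rho$, the intervals $[\rho h-\varphi_h,\ \rho h-\varphi_h+s\nu)$ are pairwise disjoint and lie in $[0,\rho i)$. The part of $w_1$ on the $h$th interval is $u_h^s$. Hence there are $\alpha_h\ge0$ such that
$$w_1=u_0^sb^{\alpha_0}\cdots u_{i-1}^sb^{\alpha_{i-1}}\ \to\ u_0^tb^{\rho\alpha_0}\cdots u_{i-1}^tb^{\rho\alpha_{i-1}}=:w_2 .$$
The factor $u_h^t$ begins at $\rho(\rho h-\varphi_h)$. So in $w_2$ the letter $a$ occurs at the positions
$$\rho^2h-(\rho-1)\varphi_h+l\nu\qquad(0\le h<i,\ 0\le l<t).$$
Every $a$ is followed by a positive power of $b$, so these $ti$ positions are distinct and smaller than the width.

The remaining $e$ steps are stretches. They bring the width to $\rho^ri=t^r$, and they bring the positions above to
$$\rho^rh-\rho^e(\rho-1)\varphi_h+ls=\lfloor\rho^rh\rfloor+ls .$$
These are distinct integers in $[0,t^r)$. In the last stretch we insert an $a$ at every other integer of this interval, which gives $w_r=(ab)^{t^r}$. At least one insertion takes place, because $\rho^r\ge t(s+1)$ implies $ti<t^r$. The chain is therefore proper.

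**Lemma 2.** *For all $1\le s<t$ there is a cycle.*

### 3.3 Shortening a cycle

Let $c^i\to y\to\dots\to c^j$ be a cycle of length $r\ge2$. The string $y$ can be produced from a power of $c$ in one step, and turned back into a power of $c$ in $r-1$ steps. We choose a new period consisting of one copy of $y$ among many copies of $c$. The old copies of $y$ can then be removed while the new ones are being produced elsewhere, which saves a step.

Put $S=s^{r-1}$ and $T=t^{r-1}$, so that $S<T$. By concatenating copies of the cycle, we may assume that $sST$ divides $i$. Then $g=\rho i/T$ is an integer multiple of $S$. Let
$$v=c^{g},\qquad \bar v=c^{gT/S},$$
and note that $v^T=\bar v^S$. We have the following three chains of length $r-1$.

- **(A)** From $v$ to $\bar v$. This is $c^g\to c^{\rho g}\to\dots\to c^{\rho^{r-1}g}$, using only the pair $(c^s,c^t)$. It exists because $s^{r-1}$ divides $g$.
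- **(B)** From $y$ to $\bar v^T$. This consists of the last $r-1$ steps of the cycle, since $j=\rho^ri=gT^2/S$.
- **(C)** From $v^S$ to $y$. The first $r-2$ steps of $S$ copies of (A) lead from $c^{gS}$ to $c^{\rho^{r-2}gS}=c^i$. They are followed by the first step of the cycle.

Let $N=T(S+1)$ and define
$$d=v^{ST}\,y\,v^{T(N-S-1)}=\bar v^{S^2}\,y\,\bar v^{S(N-S-1)} .$$
Consider a row of $NST$ cells, numbered from $0$. By the first expression for $d$, we obtain $d^S$ by writing $v$ in every cell and then replacing the contents of each block of cells
$$hNT+[ST,\ ST+T)\qquad(0\le h<S) \tag{3}$$
by a single $y$. By the second expression, we obtain $d^T$ by writing $\bar v$ in every cell and then replacing the contents of each block
$$hNS+[S^2,\ S^2+S)\qquad(0\le h<T) \tag{4}$$
by a single $y$.

Since $S^2+S\le ST$ and $ST+T=N$, a cell in (3) and a cell in (4) are never congruent modulo $N$. Thus all the blocks are disjoint. Going along the row, we concatenate chain (B) for each block in (3), chain (C) for each block in (4), and chain (A) for each remaining cell.

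The result is a chain of length $r-1$ from $d^S$ to $d^T$. It is proper, because (B) and (C) together contain every step of the original cycle. As $d$ contains $b$, it is a cycle. Repeating this reduction on the cycle of Lemma 2 yields the next lemma.

**Lemma 3.** *For all $1\le s<t$ there is a cycle of length one.*

### 3.4 Eliminating the constants

Let $c^i\to c^j$ be a cycle of length one, so that $js=it$. It remains to express the pairs $(a,a)$ and $(\lambda,a)$ by powers. We do so by shifting the loops cyclically across runs of $a$, a device that is also visible in Holub's examples [6].

For a number $B$ to be chosen below, let $\eta$ be the homomorphism with $\eta(a)=a^{t-s}$ and $\eta(b)=a^Bba^B$. We calculate in the free group on $a$ and $b$. To the elementary pairs $(u^s,u^t)$, $(a,a)$ and $(\lambda,a)$ we assign the expressions
$$\eta(u)^k,\qquad a^{t-s},\qquad a^ka^{-s},$$
respectively. Each expression equals the $\eta$-image of the first component of its pair when $k=s$, and of the second component when $k=t$. Multiplying these expressions along the decomposition of the cycle, we obtain
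$$W(k)=a^{f_0}z_1^ka^{f_1}\cdots z_h^ka^{f_h},\qquad W(s)=\eta(c)^i,\qquad W(t)=\eta(c)^j .$$
The integers $f_l$ do not depend on $B$. Each string $z_l$ either is a power of $a$, or contains $b$ and both begins and ends with $a^B$. Since the cycle is proper, some $z_l$ equals $a$.

Let $F_l=f_0+\dots+f_{l-1}$. The sum of the exponents of all letters in $W(k)$ is $F_{h+1}+k|z_1\cdots z_h|$. After division by $k$, this sum has the same value at $k=s$ and at $k=t$, because $i/s=j/t$. Hence $F_{h+1}=0$, and so
$$W(k)=x_1^k\cdots x_h^k,\qquad\text{where } x_l=a^{F_l}z_la^{-F_l}.$$
Choose $B\ge\max_l|F_l|$. Then every $x_l$ reduces to a nonempty string over $\{a,b\}$, and one of these strings is $a$.

Put $x_0=\eta(c)^i$. Then $W(s)^s=x_0^s$ and $W(t)^s=\eta(c)^{js}=x_0^t$. So if we repeat the list $x_1,\dots,x_h$ exactly $s$ times, we obtain $x_0^k=x_1^k\cdots x_m^k$ for $k\in\{s,t\}$, where $m=sh$. The equation is trivial for $k=0$. Since $x_0$ contains $b$, it does not commute with $a$, and Proposition 1 excludes every other exponent.

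**Theorem 2.** *For all integers $1\le s<t$ there are $m$ and strings $x_0,\dots,x_m\in\{a,b\}^+$, not all commuting, such that for $k\in\mathbb N$*
$$x_0^k=x_1^k\cdots x_m^k\quad\text{if and only if}\quad k\in\{0,s,t\}.$$

We now apply Lemma 1 with $x=x_0$ and $A(k)=x_1^k\cdots x_m^k$. We have $|A(k)|=k|x_0|$, so $A(k)$ commutes with $x_0$ if and only if it equals $x_0^k$. Therefore $\{0,s,t,n\}$ is an agreement set for all $1\le s<t$ and all $n\in\mathbb N$. This covers every set of three or four elements that contains $0$.

Replacing the base of a grammar by the result of one application of its context turns $G(k)$ into $G(k+1)$. Thus $K$ is an agreement set whenever $\{0\}\cup\{k+1\mid k\in K\}$ is one. This gives all sets of size three, and then in turn all smaller sets. In every case $|G(k)|=|H(k)|$ for all $k$, so a common string of the two languages has the same exponent in both.

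**Theorem 3.** *Let $K\subseteq\mathbb N$ have at most three positive elements. There are a dimension $q$, depending on $K$, and $(q,1)$-SECGs $G$ and $H$ over $\{a,b\}$ such that*
$$\mathrm{Agr}(G,H)=K\qquad\text{and}\qquad \mathrm L(G)\cap\mathrm L(H)=\{G(k)\mid k\in K\}.$$
*In particular, $K$ is exactly the set of exponents for which some instance of (1) holds.*

## 4 Consequences for stochastic finite learning

### 4.1 The length of the third string

The learner of [2] rests on the following result.

**Proposition 2 (Becerra-Bonache *et al.* [1], Theorem 22).** *Let $G$ and $H$ be $(q,1)$-SECGs with $G(0)=H(0)$ and $G(1)=H(1)$. If their languages share a string longer than $(|G(1)|+2)^3$, then $\mathrm L(G)=\mathrm L(H)$.*

We determine how far this threshold can be lowered. Let $A$ and $B$ be loop expressions with $A(0)=B(0)$ and $|A(1)|=|B(1)|\le n$, and suppose that $A(n)=B(n)$. We claim that $A(k)=B(k)$ for all $k$.

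Replace every loop by the appropriate number of copies of its root, and use induction on $|A(1)|$. If one expression has no loop, then by comparing lengths neither has, and the claim follows from $A(0)=B(0)$. Otherwise, by symmetry we may write
$$A(k)=y\,u^kA'(k),\qquad B(k)=yz\,v^kB'(k),$$
where $u$ and $v$ are primitive. Then $u^nA'(n)=zv^nB'(n)$. Since $|u|\le n$ and $|zv|\le n$, we have
$$n|u|-|z|\ge|u|+n-1-|z|\ge|u|+|v|-1,\qquad n|v|\ge|v|+n-1\ge|u|+|v|-1 .$$
In particular $z$ is a prefix of $u^n$, so $uz=z\tilde u$ for a cyclic shift $\tilde u$ of $u$. The two inequalities show that powers of $\tilde u$ and of $v$ have a common prefix of length $|u|+|v|-1$. Hence $\tilde u=v$, and $B(k)=yu^kzB'(k)$ for all $k$. The expressions $yA'(k)$ and $yzB'(k)$ satisfy the hypotheses of the claim, so by induction they are equal for all $k$. This proves the claim.

Now let $G(0)=H(0)$ and $G(1)=H(1)$, and put $\ell=|G(1)|$. The lengths of $G(k)$ and $H(k)$ agree for all $k$, so a common string has the form $G(n)=H(n)$. We have $|G(0)|<\ell$, and $|G(n)|\le n\ell$ for $n\ge1$. Thus $|G(n)|\ge\ell^2$ implies $n\ge\ell$, and the claim gives $\mathrm L(G)=\mathrm L(H)$.

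For the lower bound, let $x=ab$, $N\ge2$ and $0\le n\le N$. Define the $(2,1)$-SECGs
$$G_N=(\langle\lambda,x^N\rangle,\langle x\Box a,\ b\Box x^{N-1}\rangle),\qquad H_{N,n}=(\langle x^n,x^{N-n}\rangle,\langle\Box a,\ b\Box x^N\rangle).$$
Their strings of exponent $k$ are those of Example 1, followed by the common suffix $x^{N-n+(N-1)k}$. Therefore
$$\mathrm{Agr}(G_N,H_{N,n})=\{0,1,n\}\qquad(0\le n\le N). \tag{5}$$
Here $\ell=|G_N(1)|=4N+2$. For $n=N$, the common string $G_N(N)$ has length $2N^2+4N>\ell^2/8$.

**Theorem 4.** *Let $G$ and $H$ be $(q,1)$-SECGs with $G(0)=H(0)$ and $G(1)=H(1)$, and let $\ell=|G(1)|$. If their languages share a string of length at least $\ell^2$, then $\mathrm L(G)=\mathrm L(H)$. For every $q\ge2$, this statement fails for arbitrarily large $\ell$ when $\ell^2$ is replaced by $\ell^2/8$.*

### 4.2 The number of examples

Let $\tau$ be the number of examples that a learner requests from a geometric text. Let $K\subseteq\mathbb N$, and let $\varepsilon$ be the probability that an example has its exponent outside $K$. Whether the $j$th example is requested is independent of that example. Summing over $j$, we get
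$$\Pr(\text{an example with exponent outside }K\text{ is received})\le\sum_{j\ge1}\varepsilon\Pr(\tau\ge j)=\varepsilon\,\mathrm E[\tau]. \tag{6}$$

Call a learner *triple-based* if it outputs a grammar only after receiving strings $u_0,u_1,u$ with the following property: the output language is the only $(q,1)$-SECL that contains $u$ and has $u_0,u_1$ as its two shortest strings. The learner of [2] is triple-based, and it remains so under any valid improvement of Proposition 2.

Let the target be $G_N$. By (5), a triple-based learner can be correct only if it has received an example of exponent greater than $N$. So (6), with $K=\{0,\dots,N\}$ and $\varepsilon=p^{N+1}$, gives $\mathrm E[\tau]\ge(1-\delta)p^{-(N+1)}$. Note that $N+1>\ell/4$.

Next consider an arbitrary SF learner and two targets $G$ and $H$ with a finite agreement set $K$. Run the learner on both targets with the same sequence of exponents and the same internal random choices. If one run halts having seen only exponents in $K$, then so does the other, with the same output. That output is wrong for at least one target, so this event has probability at most $2\delta$.

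If $\mathrm E[\tau]$ is finite, the learner halts almost surely, and (6) gives $\varepsilon\,\mathrm E[\tau]\ge1-2\delta$. By Theorem 1 we may take $K=\{0,1,2\}$ in dimension two and $K=\{0,1,2,3\}$ in dimension three. The corresponding values of $\varepsilon$ are $p^3$ and $p^4$.

**Theorem 5.** *Consider SF learning of the $(q,1)$-SECGs from geometric texts, where $q\ge2$ and $\delta<1/2$. The following bounds hold even if the learner knows $p$.*

1. *Every triple-based learner requests at least $(1-\delta)p^{-\ell/4}$ examples in expectation on the target $G_N$ of size $\ell=4N+2$, for every $N\ge2$.*
2. *There is a fixed target on which every learner requests at least $(1-2\delta)p^{-3}$ examples in expectation. If $q\ge3$, the same holds with $(1-2\delta)p^{-4}$.*

We remark that the exponential cost in part 1 can be avoided by using more strings. By Saarela's theorem [12, Theorem 4.3], an instance of (1) with $m,n\ge1$ nonempty loops holds for all $k$ if it holds for $m+n$ values. Hence $G(0),\dots,G(4q-1)$ determine a $(q,1)$-SECL.

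Suppose that $q$ is fixed and that $p$ and $1-p$ are at least a known constant $\mu$. Then $\lceil\mu^{-4q}\ln(4q/\delta)\rceil$ examples contain these $4q$ strings with probability at least $1-\delta$. A matching grammar is found in polynomial time by trying all factorizations of the second shortest string into $3q$ pieces. So the polynomial learnability left open in [2] follows, under these assumptions, from known results on word equations, although the uniqueness statement proposed there is false.

## 5 Discussion

We have determined, up to a constant factor, how long a third string must be if it is to identify a language of dimension at least two together with the two shortest strings. We have also shown that no fixed three exponents work in all dimensions, even together with the exponent $0$. For word equations, Theorem 2 shows that Saarela's three positive exponents cannot be replaced by any pair. Theorem 3 shows that his theorem for one loop on one side does not extend to general instances of (1) for any triple.

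Two questions remain. First, we do not know whether a finite agreement set can have four positive elements. Lemma 1 cannot produce one from an identity $x_0^k=x_1^k\cdots x_m^k$, because of Proposition 1. Second, the dimension in Theorem 3 is large, since every shortening of a cycle multiplies the number of loops. Dimension three suffices for every triple whose largest element exceeds twice its smallest, but we do not know whether one fixed dimension suffices for all the triples $\{k,k+1,k+2\}$.
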